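\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Id}{\mathrm{Id}}

\title[]{Adaptively corrupted experts versus the best weighted-average forecaster in online prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We study $N$ rounds of prediction with $K$ experts, a forecaster and an adversary. All experts start out honest, and honest experts are correct independently with a fixed probability $\mu$. While watching the game, the adversary may secretly and permanently turn up to $k<K$ of them malicious. The forecaster knows the parameters and uses a weighted average whose weights are chosen before the advice arrives. We determine the minimax excess of his expected loss over $(1-\mu)N$ as $N,K\to\infty$. If $\ln\frac{K}{K-k}=o(N)$, it is asymptotic to $m\sqrt{\mu(1-\mu)N}$, where $2\E[(Z-m/2)_+^2]=1-k/K$ and $Z$ is standard normal. If this logarithm grows linearly, so does the excess, at a rate determined by the Chernoff information. For a fixed fraction $k/K$, an adversary who must pick his experts in advance achieves only $o(\sqrt N)$. We also give an explicit forecaster who comes arbitrarily close to the optimal constant when $k=o(K)$.
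\end{abstract}
\maketitle

\section{Introduction}
In prediction with expert advice, a forecaster repeatedly combines the opinions of several experts and tries to keep his cumulative loss small; see \cite{CBL}. A line of work on \emph{malicious experts} asks how much harm an insider can do to such a system (see e.g.\ \cite{TEEK,EKLP,BPZ}). There an honest expert is correct with probability $\mu$, while a malicious one knows the outcomes and wants the forecaster to lose. For two experts and the multiplicative weights algorithm, it was shown in \cite{EKLP} that lies planned offline leave the long-run average loss at $1-\mu$. Bayraktar, Poor and Zhang \cite{BPZ} proved that lies chosen online push it strictly higher.

In these papers the algorithm is fixed, and so is the identity of the malicious expert. Two questions remain. How much harm is unavoidable, whatever weights the forecaster uses? And what happens if the adversary decides online not only when to lie, but also \emph{whom to corrupt}? The second question is the distinction between static and adaptive corruption in cryptography \cite{CFGN}. An adversary who takes over experts during a run of the multiplicative weights algorithm was considered in \cite{Beating}. In \cite{BEZ} the adversary corrupts one freshly chosen expert per round, and the criterion is the regret against the best expert. In \cite{AAKLM,Ito} the total size of the corruption is limited instead. We know of no earlier work that determines the minimax loss under permanent adaptive corruption.

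Here we answer both questions when the number of experts is large. There are $K$ experts, and the adversary may corrupt $k$ of them at times of his choice. The forecaster knows $\mu$, $K$, $k$ and the horizon $N$. As in \cite{EKLP,BPZ}, he predicts with a weighted average whose weights are set before the advice of the round is revealed, but now the weights may be any functions of the past. Let $V(N,K,k)$ be the minimax excess of his expected loss over $(1-\mu)N$. For fixed $\mu$, as $N,K\to\infty$ with $1\le k<K$ and $\ln\frac K{K-k}=o(N)$, we prove that
\[
V(N,K,k)\sim m\sqrt{\mu(1-\mu)N},\qquad\text{where}\quad 2\,\E\big[(Z-m/2)_+^2\big]=1-\frac kK
\]
and $Z$ is standard normal. Thus $m\sim\sqrt{\pi/2}\,k/K$ when $k/K\to0$, $m\approx0.81$ when $k=K/2$, and $m\sim\sqrt{8\ln(K/(K-k))}$ when $k/K\to1$. We also find the limit of $V/N$ when the logarithm is of order $N$ or larger.

The online choice of victims changes the order of the damage. For a fixed fraction $k/K$, an adversary who chooses them in advance achieves only $O(1+\sqrt{N/\ln K})$, even if his lies are chosen online. So enlarging the pool of experts defeats static corruption, but it does not defeat adaptive corruption.

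The best defense also depends on $k/K$. Tuned multiplicative weights are asymptotically optimal when $k/K\to1$. For a small fixed fraction $\alpha=k/K$ and a sufficiently large horizon and pool, they are worse than optimal by a factor of order at least $\sqrt{\ln(1/\alpha)}$, for every constant learning rate. For $k=o(K)$ we construct a different rule, which does not use $k$ and comes arbitrarily close to the optimal constant. For intermediate fractions our optimal forecaster comes from the minimax theorem and is not explicit.

The constant has a simple explanation. The adversary makes all experts look equally bad, so that no choice of weights helps. To disguise an honest record as a worse one without seeing the future, he leaves the expert uncorrupted with probability equal to the running minimum of a likelihood ratio. The expectation of this minimum converges to $2\E[(Z-m/2)_+^2]$. The main difficulty is to show that a coalition cannot do better by coordinating its members or gambling with its budget. We do this by splitting the record of each uncorrupted expert at its minimum. The first part is estimated in the forecaster's filtration, and the second in the adversary's.

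Section~\ref{sec:problem} sets up the game and states the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} contain upper and lower bounds on the value. Section~\ref{sec:strategy} presents the explicit forecaster, which completes the proof, and then the two comparisons above. Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}
In this section, we extend the model of \cite{EKLP,BPZ} to adaptive corruption. At round $t=1,\dots,N$, expert $i\in\{1,\dots,K\}$ predicts $x_t^i\in\{0,1\}$, the outcome is $y_t\in\{0,1\}$, and the loss of the expert is $\ell_t^i=|x^i_t-y_t|$. The forecaster predicts $\hat y_t=\sum_ip_t^ix_t^i$ and loses
\[
|\hat y_t-y_t|=\langle p_t,\ell_t\rangle .
\]
A malicious expert knows $y_t$ and therefore chooses his own loss, so we work with losses only. A \emph{forecaster} $p$ specifies each probability vector $p_t$ as a function of $\ell_1,\dots,\ell_{t-1}$. We denote by $\cF_t$ the $\sigma$-field generated by $\ell_1,\dots,\ell_t$.

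Fix $\mu\in(0,1)$. An \emph{adversary} $\cA$ with budget $k$ consists of a filtration $(\cG_t)$, adapted processes $\xi_t,\ell_t\in\{0,1\}^K$, and random sets $\emptyset=C_0\subseteq C_1\subseteq\dots\subseteq C_N$ of corrupted experts, such that
\begin{enumerate}[(i)]
\item the honest losses $\xi_t^1,\dots,\xi_t^K$ are i.i.d.\ Bernoulli$(1-\mu)$ and independent of $\cG_{t-1}$;
\item $C_t$ is $\cG_{t-1}$-measurable and $|C_N|\le k$;
\item $\ell_t^i=\xi_t^i$ for $i\notin C_t$.
\end{enumerate}
The filtration may contain private randomness. The adversary is \emph{static} if $C_1=C_N$. The excess loss and the value function are
\[
\cE(p,\cA):=\E\sum_{t=1}^N\langle p_t,\ell_t\rangle-(1-\mu)N,\qquad V(N,K,k):=\min_p\sup_{\cA}\cE(p,\cA).
\]
This definition lets corrupted experts see the honest advice of the current round. The attacks in Section~\ref{sec:lower} use neither that advice nor the forecaster's weights. Hence Theorem~\ref{thm:main} remains true if this power is removed, or if the forecaster may randomize.

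Throughout, we write
\[
h=K-k,\qquad \sigma=\sqrt{\mu(1-\mu)},\qquad X_t^i=\frac{\ell_t^i-(1-\mu)}\sigma,\qquad \zeta_t^i=\frac{\xi_t^i-(1-\mu)}\sigma .
\]
Then $|X_t^i|,|\zeta_t^i|\le1/\sigma$, the variable $\zeta_t^i$ has mean $0$ and variance $1$, and $\cE=\sigma\,\E\sum_t\langle p_t,X_t\rangle$. Implicit constants may depend on $\mu$. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$.

For $x\ge0$, define
\[
G(x):=2\,\E[(Z-x/2)_+^2]=\Big(2+\frac{x^2}2\Big)\bar\Phi(x/2)-x\phi(x/2).
\]
This function decreases continuously and strictly from $1$ to $0$. Put $m(\alpha):=G^{-1}(1-\alpha)$ for $\alpha\in[0,1)$. Since $G'(0)=-\sqrt{2/\pi}$ and $\ln G(x)\sim-x^2/8$ as $x\to\infty$,
\begin{equation}\label{eq:ends}
m(\alpha)\sim\sqrt{\pi/2}\;\alpha\quad(\alpha\to0),\qquad m(\alpha)\sim\sqrt{8\ln\tfrac1{1-\alpha}}\quad(\alpha\to1).
\end{equation}

Let $\KL$ be the relative entropy between Bernoulli laws. For $q\in(1-\mu,1)$ there is a unique $q^*\in(1-\mu,q)$ with $\KL(q^*\|q)=\KL(q^*\|1-\mu)$. The common value is the Chernoff information $\Ch(q)$, which increases continuously and strictly from $0$ to $\ln\frac1{1-\mu}$. We set $\Ch^{-1}(c)=1$ for $c\ge\ln\frac1{1-\mu}$.

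\begin{thm}\label{thm:main}
Fix $\mu\in(0,1)$, and consider any sequence of games with $N\to\infty$, $K\to\infty$ and $1\le k<K$.
\begin{enumerate}[(a)]
\item If $\ln(K/h)=o(N)$, then
\[
\frac{V(N,K,k)}{m(k/K)\,\sigma\sqrt N}\longrightarrow1 .
\]
\item If $\ln(K/h)/N\to c\in(0,\infty]$, then $1-\mu+V(N,K,k)/N\to\Ch^{-1}(c)$.
\end{enumerate}
\end{thm}

To prove (a), we may pass to subsequences. We can therefore assume that $k/K\to\alpha\in[0,1]$, and that either $k\to\infty$ or $k$ is constant. The upper bound is given by Proposition~\ref{prop:mw} for $\alpha=1$ and for (b), by Proposition~\ref{prop:upper} for $0<\alpha<1$, and by Proposition~\ref{prop:credit} for $\alpha=0$. The lower bound is given by Propositions~\ref{prop:many} and~\ref{prop:few}.

The function $G$ enters both bounds through the following identity.

\begin{prop}\label{prop:G}
If $B$ is a standard Brownian motion and $x>0$, then $G(x)=\E\min_{0\le s\le x^2}e^{B_s-s/2}$.
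\end{prop}
\begin{proof}
Let $M=-\min_{s\le x^2}(B_s-s/2)$. The reflection formula for Brownian motion with drift gives
\[
\Pb(M\ge b)=\bar\Phi(b/x-x/2)+e^b\,\bar\Phi(b/x+x/2),\qquad b\ge0.
\]
Insert this in $1-\E e^{-M}=\int_0^\infty e^{-b}\,\Pb(M\ge b)\,db$. Integrating by parts and using $e^{-b}\phi(b/x-x/2)=\phi(b/x+x/2)$, we see that the first term contributes $1-2\bar\Phi(x/2)$. The second contributes $x\phi(x/2)-\frac{x^2}2\bar\Phi(x/2)$. The sum is $1-G(x)$.
\end{proof}

\section{Upper bound on the Value function}\label{sec:upper}
In this section, we prove the upper bounds of Theorem~\ref{thm:main} when $k/K$ stays away from zero.

\subsection{Multiplicative weights}
For $\epsilon\in(0,1)$, let $\mathrm{MW}_\epsilon$ be the forecaster of \cite{BPZ}, whose weight $p_t^i$ is proportional to $\epsilon^{\ell_1^i+\dots+\ell_{t-1}^i}$. Write $\bar q=1-\mu+\cE(\mathrm{MW}_\epsilon,\cA)/N$ for his expected average loss, and put $\Xi^i=\sum_{t\le N}\xi_t^i$. The usual potential identity is
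\[
\frac1K\sum_i\epsilon^{\ell^i_1+\dots+\ell_N^i}=\prod_{t\le N}\big(1-(1-\epsilon)\langle p_t,\ell_t\rangle\big).
\]
Let $H$ be a set of $h$ experts outside $C_N$. By Jensen's inequality,
\begin{equation}\label{eq:potential}
N\ln\big(1-(1-\epsilon)\bar q\big)\ge-\ln\frac Kh+\E\ln\Big(\frac1h\sum_{i\in H}\epsilon^{\Xi^i}\Big).
\end{equation}
Set $\nu=\mu+(1-\mu)\epsilon\le1$. Whenever $\cE=\cE(\mathrm{MW}_\epsilon,\cA)\ge0$, we also have
\begin{equation}\label{eq:linear}
N\ln\big(1-(1-\epsilon)\bar q\big)=N\ln\big(\nu-(1-\epsilon)\cE/N\big)\le N\ln\nu-(1-\epsilon)\cE .
\end{equation}

\begin{prop}\label{prop:mw}
For every adversary with budget $k<K$,
\begin{equation}\label{eq:mw}
\cE(\mathrm{MW}_\epsilon,\cA)\le\frac{2\ln(K/h)}{1-\epsilon}+\sigma^2N\,\frac{1-\epsilon}\epsilon .
\end{equation}
For suitable $\epsilon$, this forecaster attains the upper bound of Theorem~\ref{thm:main}(a) when $k/K\to1$, and that of Theorem~\ref{thm:main}(b).
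\end{prop}
\begin{proof}
The set $H$ depends on the honest losses. To remove this dependence, take $s>0$ and use the power mean inequality:
\[
\frac1h\sum_{i\in H}\epsilon^{\Xi^i}\ge\Big(\frac1h\sum_{i\in H}\epsilon^{-s\Xi^i}\Big)^{-1/s}\ge\Big(\frac1h\sum_{i=1}^K\epsilon^{-s\Xi^i}\Big)^{-1/s}.
\]
By \eqref{eq:potential} and Jensen's inequality,
\begin{equation}\label{eq:mws}
-\ln\big(1-(1-\epsilon)\bar q\big)\le\Big(1+\frac1s\Big)\frac{\ln(K/h)}N+\frac1s\ln\big(\mu+(1-\mu)\epsilon^{-s}\big).
\end{equation}
Take $s=1$ and note that $\nu\,(\mu+(1-\mu)/\epsilon)=1+\sigma^2(1-\epsilon)^2/\epsilon$. Together with \eqref{eq:linear}, this gives \eqref{eq:mw}. If $\ln(K/h)=o(N)$, the choice $1-\epsilon=\sqrt{2\ln(K/h)/(\sigma^2N)}$ bounds the excess by $(1+o(1))\sigma\sqrt{8N\ln(K/h)}$. By \eqref{eq:ends}, this is the claim for $k/K\to1$.

In case (b), we may assume that $q=\Ch^{-1}(c)<1$. Define $\epsilon\in(0,1)$ and $s>0$ by
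\[
\frac{q^*}{1-q^*}=\epsilon\,\frac q{1-q}=\epsilon^{-s}\,\frac{1-\mu}\mu .
\]
The two expressions for $\Ch(q)$ become
\[
c=q^*\ln\epsilon-\ln(1-(1-\epsilon)q)=-sq^*\ln\epsilon-\ln(\mu+(1-\mu)\epsilon^{-s}).
\]
Hence the right side of \eqref{eq:mws} tends to $-\ln(1-(1-\epsilon)q)$, and $\bar q\le q+o(1)$ uniformly in $\cA$.
\end{proof}

We will also use multiplicative weights as a \emph{fallback}. Suppose that after a stopping time the forecaster starts $\mathrm{MW}_\epsilon$ afresh with $1-\epsilon=1/(2\sqrt N)$. Given the past, the remaining rounds form a game with budget $k$ and horizon at most $N$. By \eqref{eq:mw}, their conditional expected excess is at most
\begin{equation}\label{eq:fallback}
\big(4\ln(K/h)+1\big)\sqrt N .
\end{equation}

\subsection{A one-sided central limit theorem}
Corrupted experts can be arbitrarily correlated. We therefore need a central limit bound that assumes nothing about conditional covariances and involves only the realized ones. The proof is Lindeberg's method in the pathwise form used in game-theoretic probability; compare \cite{SV,Vovk}. Call $F\subseteq\mathbb R^n$ a \emph{lower set} if $x\in F$ and $x'\le x$ coordinatewise imply $x'\in F$. We write $\mathbf Z$ for a standard normal vector and $\|\cdot\|$ for the operator norm.

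\begin{prop}\label{prop:clt}
Let $F\subseteq\mathbb R^n$ be a closed lower set and let $\Delta>0$. There is a function $\chi$, depending only on $F$ and $\Delta$, with $\chi(\delta)\to0$ as $\delta\to0$ and the following property. Let $d_1,\dots,d_N$ be adapted random vectors with $|d_t|\le\delta\le1$, whose conditional means given the past are coordinatewise nonnegative. Then
\[
\Pb\Big(\sum_td_t\in F,\ \Big\|\sum_td_td_t^\top-\Delta\,\Id\Big\|\le\delta\Big)\le\Pb(\sqrt\Delta\,\mathbf Z\in F)+\chi(\delta).
\]
\end{prop}
\begin{proof}
Fix $\gamma>0$. Let $f$ be the convolution of the indicator of $F+\gamma\one$ with a smooth probability density supported in $[-\gamma,\gamma]^n$. Then $f$ is nonincreasing in each coordinate, has bounded derivatives, and lies between the indicators of $F$ and $F+2\gamma\one$. For a positive semidefinite matrix $\Sigma$, put $u(x,\Sigma)=\E f(x+\Sigma^{1/2}\mathbf Z)$. The $x$-derivatives of $u$ are bounded uniformly in $\Sigma$.

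Let $M_t=\sum_{s\le t}d_s$, $Q_t=\sum_{s\le t}d_sd_s^\top$ and $\Sigma_t=(\Delta+2\delta)\Id-Q_t$. Let $T$ be the first $t$ with $\|Q_t\|>\Delta+\delta$, or $N$ if there is none. For $t\le T$, the matrix $\Sigma_t$ is positive semidefinite. Since $\Sigma_{t-1}=\Sigma_t+d_td_t^\top$,
\[
u(x,\Sigma_{t-1})=\int u(x+zd_t,\Sigma_t)\phi(z)\,dz .
\]
In particular, $\nabla u(x,\Sigma_{t-1})=\nabla u(x,\Sigma_t)+O(|d_t|^2)$. Expand both this integral and $u(x+d_t,\Sigma_t)$ around $x$. The second-order terms agree, so
\[
u(M_t,\Sigma_t)-u(M_{t-1},\Sigma_{t-1})=\nabla u(M_{t-1},\Sigma_{t-1})\cdot d_t+O(|d_t|^3).
\]
The gradient is predictable and nonpositive, and $\sum_{t\le T}|d_t|^3\le\delta\operatorname{tr}Q_T\le\delta n(\Delta+2)$. Therefore
\[
\E\,u(M_T,\Sigma_T)\le u(0,\Sigma_0)+O(\delta)=\E f(\sqrt\Delta\,\mathbf Z)+O(\delta).
\]
On the event in the statement, $T=N$ and $\|\Sigma_N\|\le3\delta$, so that $u(M_T,\Sigma_T)\ge1-O(\delta)$. As $u\ge0$, the event has probability at most $\Pb(\sqrt\Delta\,\mathbf Z\in F+2\gamma\one)+O(\delta)$, with a constant depending only on $F$, $\Delta$ and $\gamma$. Finally, $F+2\gamma\one$ decreases to $F$ as $\gamma\downarrow0$.
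\end{proof}

\subsection{Counting the uncorrupted experts}
Fix an adversary, and define
\[
b_t:=\min_i\E[X_t^i\mid\cF_{t-1}],\qquad\delta:=N^{-1/8},\qquad\Theta_t:=\sum_{s\le t}\min(b_s^+,\delta)^2 .
\]
A forecaster who knows the adversary's strategy can hold his conditional expected excess in round $t$ to $\sigma b_t$. The next proposition is the key step. It says that $\Theta_N$ is limited by the number of experts actually corrupted.

\begin{prop}\label{prop:count}
Let $\alpha\in[0,1)$ and $x>m(\alpha)$. As $N,K\to\infty$, uniformly over all adversaries,
\[
\Pb\big(|C_N|\le\alpha K,\ \Theta_N>x^2\big)\longrightarrow0 .
\]
\end{prop}
\begin{proof}
\emph{Step 1: splitting a Gaussian walk at its minimum.}
Choose $\tau$ with $m(\alpha)^2<\tau<x^2$. For an integer $J\ge1$, put $\Delta=\tau/J$, and for $0\le j\le J$ define
\begin{align*}
U_j&=\Big\{(w_1,\dots,w_j):\ \sum_{l=n+1}^j(w_l-\Delta/2)\le0\text{ for }0\le n<j\Big\},\\
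D_j&=\Big\{(w_{j+1},\dots,w_J):\ \sum_{l=j+1}^n(w_l-\Delta/2)\ge0\text{ for }j<n\le J\Big\}.
\end{align*}
A vector lies in $U_j\times D_j$ exactly when the walk with steps $w_l-\Delta/2$ attains its minimum at time $j$. These products therefore cover $\mathbb R^J$. Both $U_j$ and $-D_j$ are closed lower sets. Let
\[
u_j=\Pb(\Delta\one+\sqrt\Delta\,\mathbf Z\in U_j),\qquad v_j=\Pb(\sqrt\Delta\,\mathbf Z\in D_j),\qquad u_0=v_J=1 .
\]
The walk $B_{j\Delta}-j\Delta/2$ almost surely has a unique minimum. The density $e^{B_{j\Delta}-j\Delta/2}$ shifts the mean of each of the first $j$ increments by $\Delta$ and leaves the others unchanged. Hence
\[
\sum_{j=0}^Ju_jv_j=\E\min_{0\le j\le J}e^{B_{j\Delta}-j\Delta/2}.
\]
By Proposition~\ref{prop:G}, the right side tends to $G(\sqrt\tau)<1-\alpha$ as $J\to\infty$. Fix $J$ and $\gamma>0$ such that
\begin{equation}\label{eq:gap}
\sum_{j=0}^J(u_jv_j+\gamma)<1-\alpha .
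\end{equation}

\emph{Step 2: a change of clock.}
Define $\cF$-predictable numbers $a_t$ recursively, writing $\vartheta_t=\sum_{s\le t}a_s^2$. If $(l-1)\Delta\le\vartheta_{t-1}<l\Delta$ for some $l\le J$, we say that round $t$ belongs to block $l$, and we set
\[
a_t=\min\big(b_t^+,\ \delta,\ \sqrt{l\Delta-\vartheta_{t-1}}\big).
\]
Otherwise $a_t=0$. Let $T_l$ be the first $t\ge0$ with $\vartheta_t=l\Delta$, or $\infty$ if there is none. The third term in the minimum binds at most once per block. So $T_J>N$ implies $\Theta_N\le\tau+J\delta^2$, which is less than $x^2$ for large $N$. It thus suffices to prove that $\Pb(|C_N|\le\alpha K,\ T_J\le N)\to0$.

Put $Y_l^i=\sum_{t\in\text{block }l}a_t\zeta_t^i$ and $Y^i=(Y_1^i,\dots,Y_J^i)$. For any $i,i'$, the sum
\begin{equation}\label{eq:cov}
\sum_{t\in\text{block }l}a_t^2\big(\zeta_t^i\zeta_t^{i'}-\one_{\{i=i'\}}\big)
\end{equation}
consists of $\cG$-martingale differences. Its second moment is $O(\delta^2)$, because $\sum_ta_t^4\le\delta^2\tau$. Hence its absolute value is at most $\sqrt\delta$, except with probability $O(\delta)$.

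\emph{Step 3: a fixed set of experts.}
Fix $j$, an integer $r\ge1$ and a set $S$ of $r$ experts. We claim that
\begin{equation}\label{eq:tuple}
\Pb\big(T_J\le N,\ S\cap C_N=\emptyset,\ Y^i\in U_j\times D_j\text{ for all }i\in S\big)\le(u_jv_j)^r+o(1)
\end{equation}
as $N\to\infty$, uniformly in $K$, $S$ and the adversary. The event is contained in $E_1\cap E_2$, where
\begin{align*}
E_1&=\{T_j\le N,\ S\cap C_{T_j}=\emptyset,\ (Y^i_l)_{l\le j}\in U_j\text{ for all }i\in S\},\\
E_2&=\{T_J\le N,\ (Y^i_l)_{l>j}\in D_j\text{ for all }i\in S\}.
\end{align*}

To bound $\Pb(E_1)$ for $j\ge1$, we work in the filtration $\cF$. Let $d_t\in\mathbb R^{rj}$ have coordinates
\[
a_t(X_t^i-a_t)\one_{\{t\in\text{block }l\}},\qquad i\in S,\ l\le j .
\]
Their conditional means are nonnegative by the definition of $b_t$, and $|d_t|=O(\delta)$. On $E_1$ we have $X_t^i=\zeta_t^i$ for $i\in S$ and $t\le T_j$. There $\sum_td_t$ has coordinates $Y_l^i-\Delta$, so it lies in the closed lower set $(U_j-\Delta\one)^r$. Also, on $E_1$, each entry of $\sum_td_td_t^\top-\Delta\,\Id$ is either zero or a sum \eqref{eq:cov} plus $O(\delta)$. After discarding an event of probability $O(\delta)$, we can apply Proposition~\ref{prop:clt} with a constant multiple of $\sqrt\delta$ in place of $\delta$. This gives $\Pb(E_1)\le u_j^r+o(1)$.

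To bound $\Pb(E_2\mid E_1)$ for $j<J$ and $\Pb(E_1)>0$, we work in the filtration $\cG$. Let $d_t$ have coordinates
\[
-a_t\zeta_t^i\one_{\{t\in\text{block }l\}},\qquad i\in S,\ l>j.
\]
These vanish unless $T_j<t$, and $E_1\cap\{T_j<t\}\in\cG_{t-1}$. So they remain martingale differences under $\Pb(\cdot\mid E_1)$, and the estimate of \eqref{eq:cov} for $l>j$ remains valid under this measure. Proposition~\ref{prop:clt} with $F=(-D_j)^r$ gives $\Pb(E_2\mid E_1)\le v_j^r+o(1)$. This proves \eqref{eq:tuple}.

\emph{Step 4: counting.}
On $\{T_J\le N\}$, let $n_j$ be the number of $i\notin C_N$ with $Y^i\in U_j\times D_j$. Put $n_j=0$ elsewhere. Summing \eqref{eq:tuple} over $S$ gives $\E\binom{n_j}r\le\binom Kr\big((u_jv_j)^r+o(1)\big)$. By Markov's inequality,
\[
\limsup_{N,K\to\infty}\ \sup_{\cA}\ \Pb\big(n_j\ge(u_jv_j+\gamma)K\big)\le\Big(\frac{u_jv_j}{u_jv_j+\gamma}\Big)^r .
\]
Since $r$ is arbitrary, the left side is zero. If $T_J\le N$ and $|C_N|\le\alpha K$, then $\sum_jn_j\ge(1-\alpha)K$. By \eqref{eq:gap}, this forces $n_j\ge(u_jv_j+\gamma)K$ for some $j$, which completes the proof.
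\end{proof}

\subsection{Upper bound for a fixed fraction}
We now pass from a known adversary to an unknown one by the minimax theorem, as is customary in repeated games with incomplete information \cite{AM}. The resulting forecaster needs only an upper bound on the budget.

\begin{prop}\label{prop:upper}
Fix $\alpha_0\in(0,1)$. There are forecasters $p$, depending only on $\mu,\alpha_0,N,K$, such that as $N,K\to\infty$,
\[
\cE(p,\cA)\le\sigma\sqrt N\,\Big(\E\,m\big(|C_N|/K\big)+o(1)\Big)
\]
uniformly over all adversaries with $|C_N|\le\alpha_0K$. In particular, if $k/K\to\alpha\in(0,1)$, then $V(N,K,k)\le(m(\alpha)+o(1))\sigma\sqrt N$.
\end{prop}
\begin{proof}
Consider the payoff $\cE(p,\cA)-\sigma\sqrt N\,\E\,m(|C_N|/K)$. It is affine in $p$, which ranges over a finite product of simplices. It is also affine in the law of $(\ell_1,\dots,\ell_N,|C_N|)$. These laws form a convex subset of a finite-dimensional simplex, since the adversary can mix two strategies with an initial coin toss. By the minimax theorem, it suffices to find, for each $\cA$, a forecaster whose payoff is at most $o(\sqrt N)$, uniformly in $\cA$.

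Fix $\gamma>0$, and apply Proposition~\ref{prop:count} on a finite grid in $[0,\alpha_0]$ along which $m$ has increments smaller than $\gamma/2$. This shows that, uniformly in $\cA$,
\begin{equation}\label{eq:theta}
\Pb\big(\sqrt{\Theta_N}>m(|C_N|/K)+\gamma\big)\to0 .
\end{equation}
Let $T$ be the first $t$ with $\Theta_t>(m(\alpha_0)+1)^2$, or $N$ if there is none. Then $\Theta_T$ is bounded by a constant. So \eqref{eq:theta} gives
\[
\Pb(T<N)\to0,\qquad\E\sqrt{\Theta_T}\le\E\,m(|C_N|/K)+o(1).
\]

In each round $t\le T$, let the forecaster put all his weight on an expert attaining $b_t$. After $T$ he uses the fallback, whose expected excess is at most $o(\sqrt N)$ by \eqref{eq:fallback}. At most $\Theta_T/\delta^2$ rounds $t\le T$ have $b_t>\delta$. The Cauchy--Schwarz inequality therefore gives
\[
\sigma\sum_{t\le T}b_t\le\sigma\sqrt{N\Theta_T}+\Theta_T/\delta^2=\sigma\sqrt{N\Theta_T}+O(N^{1/4}).
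\]
Taking expectations finishes the proof.
\end{proof}

\section{Lower Bound on the Value function}\label{sec:lower}
In this section, we construct attacks that match the upper bounds. We write $\Pb_0$ and $\E_0$ for probability and expectation when all losses are honest. Densities are taken with respect to this law.

\subsection{Many corruptions}
We first disguise a single honest expert as one whose losses are i.i.d.\ Bernoulli$(q)$, where $q\in(1-\mu,1)$. Couplings that keep two processes equal for as long as possible are studied in \cite{MEXIT}. Ours has the additional constraint that it cannot use the expert's future losses.

Put $a=(q-1+\mu)/\sigma$. The density of one Bernoulli$(q)$ loss is $1+aX$, and its smaller value is $\varrho=(1-q)/\mu\in(0,1)$. Define
\[
L_t=\prod_{s\le t}(1+aX_s),\qquad A_0=1,\qquad A_t=\varrho\min_{0\le s<t}L_s,\qquad\omega=\E_0A_N .
\]
The process $A$ is predictable and nonincreasing, with $A_t<L_{t-1}$ and $A_t\le L_t$. At the start of round $t$, if the expert is still honest, the adversary corrupts him with probability $1-A_t/A_{t-1}$. A corrupted expert draws his loss from the probability density
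\begin{equation}\label{eq:lie}
1+\frac{aL_{t-1}}{L_{t-1}-A_t}X_t=\frac{L_t-A_t}{L_{t-1}-A_t}.
\end{equation}

\begin{prop}\label{prop:attack}
For all $N$, all $1\le k<K$ and all $q\in(1-\mu,1)$,
\[
V(N,K,k)\ge\sigma aN\;\Pb\big(\mathrm{Bin}(K,1-\omega)\le k-1\big).
\]
\end{prop}
\begin{proof}
Consider one expert. We claim that his record up to time $t$ has density $A_t$ on the event that he is honest in round $t$, and density $L_t-A_t$ on its complement. This holds for $t=0$. If it holds for $t-1$, then the corruption step changes the two densities to $A_t$ and $L_{t-1}-A_t$. The new loss multiplies the first by $1$ and the second by \eqref{eq:lie}, which proves the claim.

Thus the expert is never corrupted with probability $\omega$. Given his record before round $t$, he is corrupted during round $t$ with probability $\rho_t=1-A_t/L_{t-1}$. In that case $X_t$ has conditional mean $a/\rho_t$.

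Run this attack independently on all experts, ignoring the budget, and call the corrupted sets $C_t^*$. The real adversary follows it until the first round with $|C_t^*|>k$. From that round on, he corrupts nobody new and lets all experts behave honestly. For any forecaster,
\[
\E\langle p_t,X_t\rangle=\sum_i\E\Big[p_t^i\,\frac a{\rho_t^i}\,\one_{\{i\in C_t^*\}}\one_{\{|C_t^*\setminus\{i\}|\le k-1\}}\Big],
\]
where the right side is computed in the attack without a budget. In that attack, the events $\{i\in C_t^*\}$ are independent given $\cF_{t-1}$. Since $\sum_ip_t^i=1$, the right side equals
\[
a\sum_i\E\big[p_t^i\,\Pb(|C_t^*\setminus\{i\}|\le k-1\mid\cF_{t-1})\big]\ge a\,\Pb(|C_t^*|\le k-1)\ge a\,\Pb(|C_N^*|\le k-1).
\]
It remains to sum over $t$.
\end{proof}

\begin{prop}\label{prop:many}
The lower bounds of Theorem~\ref{thm:main} hold when $k\to\infty$.
\end{prop}
\begin{proof}
In each case we choose $a$ so that the binomial probability in Proposition~\ref{prop:attack} tends to $1$. By Chebyshev's inequality, this happens if $\limsup K(1-\omega)/k<1$, and also if $K\omega/h\to\infty$. Donsker's theorem and Proposition~\ref{prop:G} give
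\begin{equation}\label{eq:donsker}
\E_0\min_{0\le s\le n}L_s\to G(x)\qquad\text{if }n\to\infty\text{ and }a\sqrt n\to x\in(0,\infty).
\end{equation}
Fix $\gamma\in(0,1)$.

\emph{Part (a), $0<\alpha<1$.} Take $a=(1-\gamma)m(\alpha)/\sqrt N$. Then $\varrho\to1$, and $\omega\to G((1-\gamma)m(\alpha))>1-\alpha$.

\emph{Part (a), $\alpha=0$.} Take
\begin{equation}\label{eq:asmall}
a=(1-\gamma)\sqrt{\frac\pi2}\,\frac k{K\sqrt N}.
\end{equation}
Recall that $\E\max_{0\le s<N}\big(-\sum_{t\le s}\zeta_t^1\big)\sim\sqrt{2N/\pi}$, and that $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. Hence
\[
1-\omega\le\E_0[-\ln A_N]\le O(a)+(1+o(1))\,a\sqrt{2N/\pi}+a^2N=(1-\gamma+o(1))\,k/K .
\]

\emph{Part (a), $\alpha=1$.} Take $a^2N=8(1-\gamma)\ln(K/h)$, so that $a\to0$. Choose $x$ with $\ln G(x)>-(1+\gamma)x^2/8$, and cover the $N$ rounds by at most $a^2N/x^2+1$ blocks of length $\lceil x^2/a^2\rceil$. Restart the likelihood ratio from $1$ in each block. The minimum of $L$ is at least the product of the block minima, and these are independent. By \eqref{eq:donsker},
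\[
\ln\omega\ge-(1-\gamma^2)\ln(K/h)-O(1),
\]
so $K\omega/h\to\infty$.

In these three cases, the required bound follows from \eqref{eq:ends} on letting $\gamma\downarrow0$.

\emph{Part (b).} Fix $q\in(1-\mu,1)$ with $\Ch(q)<c$, and let $\Pb^*$ be the law of i.i.d.\ Bernoulli$(q^*)$ losses. Under $\Pb^*$, the increments of $\ln L$ have mean $\KL(q^*\|1-\mu)-\KL(q^*\|q)=0$. By the law of large numbers, $N^{-1}\ln A_N\to0$ and $N^{-1}\ln(d\Pb_0/d\Pb^*)\to-\Ch(q)$ in $\Pb^*$-probability. Therefore $\omega\ge e^{-N(\Ch(q)+o(1))}$, and $K\omega/h\to\infty$. This gives $\liminf V/N\ge q-(1-\mu)$. Now let $q\uparrow\Ch^{-1}(c)$.
\end{proof}

\subsection{A bounded number of corruptions}
When $k$ is bounded, independent attacks exceed the budget with a probability that does not vanish. We replace them by attacks that exclude one another.

\begin{prop}\label{prop:few}
If $k$ is fixed and $N,K\to\infty$, then $V(N,K,k)\ge(1-o(1))\sqrt{\pi/2}\,(k/K)\,\sigma\sqrt N$.
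\end{prop}
\begin{proof}
Fix $\gamma\in(0,1)$ and define $a$ by \eqref{eq:asmall}. Divide the experts into $k$ groups of size $\lfloor K/k\rfloor$ or $\lceil K/k\rceil$. For an expert $i$ and a group $g$, put $S_t^i=\sum_{s\le t}X_s^i$, $R_0^i=0$ and
\[
R_t^i=a\Big(\frac1\sigma-\min_{0\le s<t}S_s^i\Big),\qquad B_t^i=R_t^i+aS_{t-1}^i\ge\frac a\sigma,\qquad A_t^g=1-\sum_{i\in g}R_t^i .
\]
The attack runs in round $t$ if $A_t^g>0$ for all $g$. This condition is $\cF_{t-1}$-measurable, and once it fails it fails forever. After that, all experts behave honestly.

While the attack runs, the groups use independent coins. In a group with no corrupted member, the adversary corrupts at most one expert, choosing $i$ with probability $(R_t^i-R_{t-1}^i)/A_{t-1}^g$. A corrupted expert $i$ draws his loss from the probability density $1+aX_t^i/B_t^i$. Each group uses at most one corruption, so the budget is respected.

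Note that $B_{t+1}^i=B_t^i(1+aX_t^i/B_t^i)+R_{t+1}^i-R_t^i$. By induction, while the attack runs, the joint density of $(\ell_1,\dots,\ell_{t-1})$ and $C_t$ is a product over groups. The factor of $g$ is $A_t^g$ if $g$ has no corrupted member, and $B_t^i$ if its corrupted member is $i$. These factors add up to $D_t^g=1+a\sum_{i\in g}S_{t-1}^i$. For a corrupted expert, $X_t^i$ has conditional mean $a/B_t^i$. Hence
\begin{align*}
\E\langle p_t,X_t\rangle&=a\,\E_0\Big[\one_{\{A_t^g>0\text{ for all }g\}}\sum_ip_t^i\prod_{g\not\ni i}D_t^g\Big]\\
&\ge a(1-\gamma)^k\,\Pb_0\big(A_N^g>0\text{ and }D_t^g\ge1-\gamma\text{ for all }g\big).
\end{align*}
We have $\E_0D_t^g=1$ and $\E_0A_N^g\to\gamma$. By independence and Doob's inequality, both variances are $O(Ka^2N)=O(1/K)$. So the last probability tends to $1$, uniformly in $t$. Sum over $t$ and let $\gamma\downarrow0$.
\end{proof}

\section{An explicit strategy for the forecaster}\label{sec:strategy}
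In this section, we settle the remaining case $k=o(K)$ with an explicit rule. We then compare its guarantee with multiplicative weights, and adaptive with static corruption.

\subsection{Capped credits}
Each expert holds a credit, which is charged for the excess loss he causes the forecaster. Credits are capped, so a lucky expert never becomes a more valuable target than he was at the start. The cap plays the same role as the reflection in Page's CUSUM statistic \cite{Page}. Weights are computed from credits through
\[
I(z):=2\phi\big(\Phi^{-1}(z/2)\big),\qquad z\in(0,2).
\]
Up to scaling, this is the function found by Mertens and Zamir \cite{MZ} for the maximal variation of a bounded martingale. It increases on $(0,1]$ from $0$ to its maximum $I(1)=\sqrt{2/\pi}$, and it satisfies $II''=-1$.

Fix $\gamma\in(0,1)$. Define $\kappa\in(0,1)$ and $\lambda$ by
\[
I(\kappa)=\frac\gamma8I(1),\qquad\lambda=\frac{\sqrt N}{(1-\gamma)KI(1)} .
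\]
All credits start at $z_0^i=1$. Expert $i$ is \emph{active} in round $t$ if $z_{t-1}^i\ge\kappa$. With $W_t=\sum_{i\text{ active}}I(z_{t-1}^i)$, the forecaster uses
\begin{equation}\label{eq:rule}
p_t^i=\frac{I(z_{t-1}^i)}{W_t}\one_{\{i\text{ active}\}},\qquad z_t^i=\min\Big(1,\ z_{t-1}^i-\frac{p_t^iX_t^i}\lambda\Big).
\end{equation}
From the first round $T$ with $W_T<\gamma KI(1)/2$ onward, he uses the fallback instead. We call this forecaster $p^\gamma$. He does not use $k$, and he needs $O(K)$ operations and evaluations of $I$ per round.

\begin{prop}\label{prop:credit}
There are $N_0$ and $c>0$, depending only on $\mu$ and $\gamma$, such that for $N\ge N_0$ and every adversary with $|C_N|\le\gamma K/8$,
\[
\cE(p^\gamma,\cA)\le\frac{\sqrt{\pi/2}}{1-\gamma}\cdot\frac{\E|C_N|}K\,\sigma\sqrt N+10e^{-cK}\sqrt N .
\]
\end{prop}
\begin{proof}
For $t<T$, put $\theta_t=1/(\lambda W_t)$, which is $O(N^{-1/2})$. Credits move by $O(N^{-1/2})$ per round, and an inactive expert stays inactive. So for large $N$, all credits remain in $[\kappa/2,1]$.

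Before $T$, the terms $p_t^iX_t^i\one_{\{i\notin C_t\}}$ have mean zero. By \eqref{eq:rule}, we always have $p_t^iX_t^i\le\lambda(z_{t-1}^i-z_t^i)$. The rounds in which $i$ is corrupted form an interval, so these terms telescope, and their sum is at most $\lambda$. The expected excess before $T$ is therefore at most $\sigma\lambda\,\E|C_N|$, which is the first term of the bound. By \eqref{eq:fallback}, the fallback adds at most $5\sqrt N\,\Pb(T\le N)$. It remains to show that $\Pb(T\le N)\le2e^{-cK}$.

Let $H_t$ be the set of active experts outside $C_t$. For $t<T$, $i\in H_t$ and $z=z_{t-1}^i$, the cap can only increase $I$. Taylor's formula and $II''=-1$ give
\[
I(z_t^i)\ge I\big(z-\theta_tI(z)\zeta_t^i\big)=I(z)-\tfrac12\theta_t^2I(z)+e_t^i+O(N^{-3/2}),
\]
where
\[
e_t^i=-\theta_tI(z)I'(z)\zeta_t^i-\tfrac12\theta_t^2I(z)\big((\zeta_t^i)^2-1\big).
\]
Put $e_t^i=0$ for all other pairs $(t,i)$. In lexicographic order, the $e_t^i$ are $NK$ martingale differences of size $O(N^{-1/2})$. By the maximal Azuma--Hoeffding inequality, with probability at least $1-2e^{-cK}$ all their partial sums are at most $\gamma KI(1)/8$ in absolute value. We work on this event.

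Now follow the sum $\sum_{i\in H_t}I(z_{t-1}^i)$, which is at most $W_t$. Before any corruption it equals $KI(1)$. In round $t$, the terms $\frac12\theta_t^2I(z)$ lower it by at most $1/(2\lambda^2W_t)$. Four other effects each lower it by at most $\gamma KI(1)/8$ over the whole game:
\begin{enumerate}[(i)]
\item the martingale terms $e_t^i$;
\item the Taylor remainders, for $N\ge N_0$;
\item the removal of at most $\gamma K/8$ corrupted experts, each worth at most $I(1)$;
\item the removal of at most $K$ inactive experts, each worth at most $I(\kappa)$.
\end{enumerate}
With $w_t=W_t/(KI(1))$, we conclude that
\[
w_t\ge1-\frac\gamma2-\frac{(1-\gamma)^2}{2N}\sum_{s<t}\frac1{w_s},\qquad t\le\min(T,N).
\]
The function $v(x)=\sqrt{(1-\gamma/2)^2-(1-\gamma)^2x}$ satisfies $v'=-(1-\gamma)^2/(2v)$ on $[0,1]$. Since $1/v$ is increasing, its left Riemann sums are at most its integral. Induction on $t$ therefore gives $w_t\ge v((t-1)/N)\ge v(1)\ge\gamma/2$ for all $t\le\min(T,N)$. This rules out $T\le N$.
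\end{proof}

If $k\ge1$, $K\to\infty$ and $k/K\to0$, then $e^{-cK}=o(k/K)$. Letting $\gamma\downarrow0$ and using \eqref{eq:ends}, we obtain the upper bound for $\alpha=0$. The proof of Theorem~\ref{thm:main} is now complete.

\subsection{Comparison with multiplicative weights}
The multiplicative weights algorithm has no cap. The adversary can wait until some experts have been lucky and then corrupt them.

\begin{prop}\label{prop:mwbad}
There is $c=c(\mu)>0$ with the following property. If $\alpha$ is small enough, $N\ge N_0(\alpha)$ and $K\ge K_0(\alpha,N)$, then some adversary with budget $\lfloor\alpha K\rfloor$ satisfies
\[
\cE(\mathrm{MW}_\epsilon,\cA)\ge c\,\alpha\sqrt{N\ln(1/\alpha)}\qquad\text{for all }\epsilon\in(0,1).
\]
\end{prop}
\begin{proof}
Let $n=\lfloor N/2\rfloor$, define $x$ by $\bar\Phi(x)=\alpha/2$, and put $b=x\sigma\sqrt n$. Let $D$ be the total loss of an honest expert after $n$ rounds, minus $(1-\mu)n$. For small $\alpha$ and large $N$, the central limit theorem gives
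\[
\alpha/3\le\Pb(D\le-b)<\alpha,\qquad\Pb(D\le-2b)\ge\alpha e^{-2x^2}.
\]
After round $n$, the adversary corrupts all experts with $D\le-b$ if his budget allows it, and otherwise does nothing. Corrupted experts always lie. The conditional excess in each round is then $\mu$ times their total weight.

Put $u=b\ln(1/\epsilon)$ and
\[
\Lambda(u)=\frac{\E[e^{-uD/b};\,D\le-b]}{\E[e^{-uD/b};\,D>-b]} .
\]
Multiplying the numerator and the denominator by $e^{-u}$ shows that $\Lambda$ is nondecreasing. The denominator is at most $e^{u^2/(8\sigma^2x^2)}$ by Hoeffding's lemma, and it is also at most $e^u$. Hence
\[
\Lambda(u)\ge\tfrac\alpha3e^{u-u^2/(8\sigma^2x^2)}\qquad\text{and}\qquad\Lambda(u)\ge\alpha e^{u-2x^2}.
\]
Use the first bound for $u\le4\sigma^2x^2$, the second for $u\ge4x^2$, and monotonicity in between. This gives $\Lambda(u)\ge\frac\alpha3e^{\sigma^2u/2}$ for all $u>0$.

The variable $D$ takes finitely many values. By the law of large numbers, for large $K$ the following holds with probability at least $1/2$: the budget suffices, and for every $\epsilon$ the ratio of corrupted to honest weight after round $n$ is at least $\Lambda(u)/2$. Each later round multiplies this ratio by at least $\epsilon=e^{-u/b}$. So it stays at least $\alpha/6$ for at least $\sigma^2b/2$ rounds, and in these rounds the corrupted weight is at least $\alpha/7$. The excess is therefore at least $\mu\alpha\sigma^2b/28$. Finally, $x\sim\sqrt{2\ln(1/\alpha)}$ as $\alpha\to0$.
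\end{proof}

\subsection{Comparison with static corruption}
Against a static adversary, the honest experts are an unbiased sample, and multiplicative weights can exploit this.

\begin{prop}\label{prop:static}
Let $h\ge2$ and $1-\epsilon=\min\big(1/2,\sqrt{\ln h/(2N)}\big)$. For every static adversary with budget $k$,
\[
\cE(\mathrm{MW}_\epsilon,\cA)\le\Big(\ln\frac Kh+3\Big)\max\Big(2,\sqrt{\frac{2N}{\ln h}}\Big).
\]
\end{prop}
\begin{proof}
The set $H$ in \eqref{eq:potential} can now be chosen independently of the honest losses. Put $w_i=\epsilon^{\Xi^i}/\nu^N$ and $Y=\frac1h\sum_{i\in H}w_i$. We may assume that $\cE\ge0$. Then \eqref{eq:potential} and \eqref{eq:linear} give
\[
(1-\epsilon)\cE\le\ln(K/h)+\E\ln(1/Y).
\]
We have $\E w_i=1$ and $\E w_i^2\le e^{N(1-\epsilon)^2}\le\sqrt h$. Hence $\Pb(Y<1/2)\le4h^{-1/2}$.

Since $N\ln^2\epsilon\le2\ln h$, the variable $\ln(1/w_i)$ has variance at most $\frac12\ln h$. By Hoeffding's lemma, its mean lies in $[0,\frac14\ln h]$. Also $\ln(1/Y)\le\frac1h\sum_{i\in H}\ln(1/w_i)$. Applying the Cauchy--Schwarz inequality on $\{Y<1/2\}$, we obtain
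\[
\E\ln(1/Y)\le\ln2+2h^{-1/4}\Big(\tfrac14\ln h+\sqrt{\tfrac12\ln h}\Big)<3 .\qedhere
\]
\end{proof}

Thus, if $k/K\to\alpha\in(0,1)$ and $N,K\to\infty$, the static excess is $o(\sqrt N)$, and it is bounded when $K\ge e^N$. The adaptive excess is asymptotic to $m(\alpha)\sigma\sqrt N$, however fast $K$ grows.

\section{Conclusions}\label{sec:concl}
We determined the harm that an adversary can do to the best weighted-average forecaster by corrupting experts during the game. Theorem~\ref{thm:main} gives its exact leading term for every budget, as the horizon and the number of experts grow. For a fixed fraction of corrupted experts, choosing them online changes the order of the damage; see Proposition~\ref{prop:static}. Multiplicative weights are asymptotically optimal when almost all experts can be corrupted, but not when the fraction is small; see Propositions~\ref{prop:mw} and~\ref{prop:mwbad}. The capped rule \eqref{eq:rule} approaches the optimal constant as that fraction tends to zero.

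Three questions remain open: the exact constant for a fixed number of experts, an efficient optimal forecaster for intermediate fractions, and the value when $\mu$ or $N$ is unknown.

\end{document}
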